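# A SHORT INDIRECT PROOF OF RUSSAK'S SUFFICIENCY THEOREM FOR BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

Russak's sufficiency theorem for control problems with state constraints $\psi^\alpha(t,x)\le 0$ is derived from one pointwise inequality and one passage to the limit. The arc under test has a continuous control, $C^1$ multipliers and a positive second variation, and satisfies rank, Lipschitz and strengthened Weierstrass conditions. Competing controls may be unbounded. Two of Russak's requirements are dropped, and the proper strong minimum is obtained with a growth estimate.

## 1. Introduction.

Let $T=[t^0,t^1]$. An arc is a triple
$$a:\quad x(t),\quad p(t),\quad b\qquad (t\in T)$$
consisting of an absolutely continuous state, an integrable control and a parameter, all vector valued, with $(t,x(t),p(t))$ in an open set $R$ and $b$ in an open set $B$. Controls that agree almost everywhere are identified. Put
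$$I_\gamma(a)=g_\gamma(b)+\int_T L_\gamma(t,x(t),p(t))\,dt\qquad(\gamma=0,\dots,n).$$
The arc is *admissible* if these integrands are integrable and

$$\dot x=f(t,x,p)\ \text{ a.e.},\qquad x(t^s)=X^s(b)\quad(s=0,1),\tag{1-1}$$

$$\psi^\alpha(t,x(t))\le0\qquad(t\in T,\ \alpha=1,\dots,m),\tag{1-2}$$

$$I_\gamma(a)\le0\quad(1\le\gamma\le n'),\qquad I_\gamma(a)=0\quad(n'<\gamma\le n).\tag{1-3}$$

The problem is to minimize $I_0$ among admissible arcs.

Russak [8, Theorem 3.1] gave sufficient conditions for a proper strong relative minimum, using the indirect method of McShane [6], Hestenes [5] and Pennisi [7]. The closest later result known to us is that of Bonnans, Dupuis and Pfeiffer [1]. It also allows mixed constraints, but it concerns competitors with bounded controls and so does not contain Russak's theorem. Its proof rests on a decomposition principle, which is a second order expansion accounting for both the small and the large part of a control increment. Related decompositions are used in [2] and [4].

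The proof below is also indirect. We divide the increments of a competing arc by their size $k$ in the state and parameter alone, so the limit variation cannot be null. A pointwise inequality then allows us to discard the control increment wherever it exceeds $\sqrt k$ in size. What remains is bounded in $L^2$ after division by $k$, and Taylor's formula applies to it. No decomposition principle is needed. We also avoid the preliminary convergence theorem of [8, §4], the weighted compactness arguments of [8, §§5–6], the splitting of functionals in [8, §§7–8], and both the excess function limit and the null variation case of [8, §10].

The auxiliary control in Lemma 4.1, the identity in Lemma 5.1 and its use to obtain complementarity come from [8], and are proved again here. Separating small from large increments is an idea of the works just cited. Measuring increments by the state has a precedent in Casas's work on bang-bang problems [3]. Beyond calculus, we use only the contraction principle, the Arzelà–Ascoli theorem and weak compactness in $L^2$.

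## 2. Assumptions.

Throughout, $\psi=(\psi^\alpha)$ is of class $C^3$, and $f,X^s,g_\gamma,L_\gamma$ are of class $C^2$. Repeated indices are not summed, and vector inequalities are read componentwise. Set
$$\phi=\psi_t+\psi_xf,\qquad L(p)=(1+|p|^2)^{1/2},$$
and for any function $V(t,x,p)$ define the excess function
$$E_V(t,x,p,q)=V(t,x,q)-V(t,x,p)-V_p(t,x,p)(q-p).$$
Let $R_0$ consist of the points of $R$ at which $\psi\le0$ and the numbers $\phi^\alpha$ with $\psi^\alpha=0$ are either all nonnegative or all nonpositive. In particular, $R_0$ contains every point of $R$ with $\psi<0$.

Fix an admissible arc $a_0:x_0(t),p_0(t),b_0$. We write $V(t)$ for $V(t,x_0(t),p_0(t))$, and likewise for partial derivatives. The assumptions on $a_0$ are the following.

**(A)** The control $p_0$ is continuous, and $\phi_p(t)$ has rank $m$ on $T$.

**(B)** There are $C^1$ functions $z(t),\mu(t)$ and constants $\lambda_1,\dots,\lambda_n$, $K=(K^\alpha)$ such that, for $1\le\gamma\le n'$ and all $\alpha$ and $t$,
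$$\begin{aligned}
\lambda_\gamma&\ge0,&\lambda_\gamma I_\gamma(a_0)&=0,\\
\mu_\alpha(t^0)&\le K^\alpha,\qquad&(\mu_\alpha(t^0)-K^\alpha)\psi^\alpha(t^0)&=0,\\
\mu_\alpha(t^1)&\ge0,&\mu_\alpha(t^1)\psi^\alpha(t^1)&=0,\\
\dot\mu_\alpha(t)&\le0,&\dot\mu_\alpha(t)\psi^\alpha(t)&=0.
\end{aligned}\tag{2}$$

**(C)** The functions

$$G(t,x,p)=L_0+\sum_{\gamma=1}^n\lambda_\gamma L_\gamma+\mu\cdot\phi-z\cdot f-\dot z\cdot x,\tag{3-1}$$

$$\Phi(b)=g_0+\sum_{\gamma=1}^n\lambda_\gamma g_\gamma+\big[z(t^s)\cdot X^s(b)\big]_{s=0}^{s=1}+K\cdot\psi(t^0,X^0(b))\tag{3-2}$$

satisfy
$$G_x(t)=0,\qquad G_p(t)=0,\qquad\Phi_b(b_0)=0.\tag{4}$$

**(D)** There are $\kappa>0$ and a neighborhood $D_1$ of $a_0$ relative to $R_0$ such that
$$E_G(t,x,p,q)+\dot\mu(t)\cdot\psi(t,x)\ge\kappa\,|E_V(t,x,p,q)|\qquad(V=L,L_1,\dots,L_n)\tag{5}$$
whenever $(t,x,p)\in D_1$, $(t,x,q)\in R_0$, and $\phi^\alpha(t,x,p)=0$ for each $\alpha$ with $\dot\mu_\alpha(t)\ne0$.

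**(E)** On the part of $R$ lying over some neighborhood of $a_0$ in $tx$ space, $f$ is Lipschitz in $(x,p)$, uniformly in $t$.

These follow from assumptions (i)–(vi) of [8]. Indeed, (A) is (i) with (iii), (B) follows from (iv), and (E) is (vi). The equations (4) are (vb) and (va), since Russak's initial multiplier is $\sum_\alpha K^\alpha\psi^\alpha_x(t^0)$. Finally, $E_L\ge0$, and (vc) is (D) with the additional nonnegative term
$$\kappa\max\big(\dot\mu\cdot\bar\psi(t,x),\ |\dot\mu\cdot\bar\phi(t,x,q)|\big)\tag{6}$$
on the right of (5) when $V=L$. Here a bar replaces each component $w$ by $w/(1+w^2)^{1/2}$.

We need neither the term (6) nor Russak's assumption (ii), which allows at most one active constraint with $\dot\mu_\alpha(t)=0$ at each time.

## 3. Admissible variations and statement of the theorem.

A *variation* is a triple $\delta a:\eta(t),\pi(t),\beta$, with $\eta$ absolutely continuous and $\dot\eta,\pi\in L^2(T)$. It is *null* if all three components vanish. Put
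$$\delta\psi^\alpha(t)=\psi^\alpha_x(t)\eta(t),\qquad
\delta I_\gamma=g_{\gamma b}(b_0)\beta+\int_T\big(L_{\gamma x}(t)\eta+L_{\gamma p}(t)\pi\big)\,dt .$$
The variation is *admissible* if it satisfies the linearized constraints

$$\dot\eta=f_x(t)\eta+f_p(t)\pi\ \text{ a.e.},\qquad\eta(t^s)=X^s_b(b_0)\beta\quad(s=0,1),\tag{7-1}$$

$$\begin{gathered}\delta\psi^\alpha(t)\le0\ \text{ if }\psi^\alpha(t)=0,\\
\delta I_\gamma\le0\ \text{ if }1\le\gamma\le n'\text{ and }I_\gamma(a_0)=0,\qquad
\delta I_\gamma=0\ \text{ if }\gamma>n',\end{gathered}\tag{7-2}$$

and, for all $\alpha$ and $1\le\gamma\le n'$, the complementarity conditions
$$\begin{gathered}\lambda_\gamma\,\delta I_\gamma=0,\qquad
(\mu_\alpha(t^0)-K^\alpha)\,\delta\psi^\alpha(t^0)=0,\\
\mu_\alpha(t^1)\,\delta\psi^\alpha(t^1)=0,\qquad
\dot\mu_\alpha\,\delta\psi^\alpha=0\ \text{ a.e.}\end{gathered}\tag{7-3}$$
The second variation is
$$J_2(a_0,\delta a)=\Phi_{bb}(b_0)[\beta,\beta]+\int_T\omega(t,\eta,\pi)\,dt,\tag{8}$$
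where
$$\omega(t,\eta,\pi)=G_{xx}(t)[\eta,\eta]+2G_{xp}(t)[\eta,\pi]+G_{pp}(t)[\pi,\pi].$$
These definitions agree with (23) and (24) of [8]. To measure increments we use
$$k(a)=\max_T|x(t)-x_0(t)|+|b-b_0|,\qquad\theta(u)=\min(|u|,|u|^2).$$

**THEOREM 3.1.** *Assume* (A)–(E), *and let $J_2(a_0,\delta a)$ be positive for all admissible variations that are not null. Then there is $\nu>0$ such that*
$$I_0(a)-I_0(a_0)\ge\nu\Big(k(a)^2+\int_T\theta(p-p_0)\,dt\Big)\tag{9}$$
*for all admissible arcs with $k(a)\le\nu$. In particular, $I_0(a)>I_0(a_0)$ for all admissible $a\ne a_0$ in a neighborhood of $a_0$ in $txb$ space.*

By §2, this contains Theorem 3.1 of [8].

## 4. A pointwise inequality.

For $(t,x,p)\in R$ with $t\in T$, write
$$y=x-x_0(t),\qquad u=p-p_0(t),$$
$$\Delta V=V(t,x,p)-V(t),\qquad\rho_V=\Delta V-V_x(t)y-V_p(t)u .$$
Thus $\rho_G=\Delta G$ by (4). The symbol $\Delta$ will also denote the increment from $a_0$ of a functional or of a function of $b$.

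The graph of $(x_0,p_0)$ is compact, so a closed tube about it lies in $R$. On this tube $f,L_\gamma,\phi,G$ and their first two derivatives in $(x,p)$ are uniformly continuous. We expand these functions only within the tube. All constants and smallness conditions below are therefore uniform in $t$.

The first lemma removes the side conditions from (D), at the cost of a crude error term.

**LEMMA 4.1.** *There are $\epsilon_1,C_1>0$ such that, at all points of $R$ with $\psi\le0$ and $|y|<\epsilon_1$,*
$$\kappa|\rho_V|\le\Delta G+C_1|y|(1+|u|)\qquad(V=L,L_1,\dots,L_n).\tag{10}$$

*Proof.* By (A), the matrix $M=\phi_p^{\top}(\phi_p\phi_p^{\top})^{-1}$, formed along $a_0$, is a continuous right inverse of $\phi_p(t)$. For fixed $(t,x)$ consider the map
$$\xi\longmapsto\xi-\phi(t,x,p_0(t)+M(t)\xi)+\phi(t).$$
Its derivative has norm at most $\frac12$ for small $|y|$ and $|\xi|$, and its value at $0$ has norm at most $C|y|$ for some constant $C$. For small $|y|$ it is therefore a contraction of the ball $|\xi|\le2C|y|$ into itself. The fixed point gives a control value $P$ with
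$$\phi(t,x,P)=\phi(t),\qquad P=p_0(t)+O(|y|).\tag{11}$$
If $\dot\mu_\alpha(t)\ne0$, then (2) and the continuity of $\dot\mu$ show that $\psi^\alpha$ vanishes along $a_0$ near $t$. Hence $\phi^\alpha(t,x,P)=\phi^\alpha(t)=0$.

Suppose first that $\psi(t,x)<0$. Then $(t,x,p)\in R_0$ and, for small $|y|$, $(t,x,P)\in D_1$. So (5) holds with the arguments $(t,x,P,p)$. In that inequality, $\dot\mu\cdot\psi(t,x)=\dot\mu\cdot\Delta\psi=O(|y|)$. For $W=V$ or $W=G$, (11) gives
$$W(t,x,P)=W(t)+O(|y|),\qquad W_p(t,x,P)=W_p(t)+O(|y|),\qquad p-P=u+O(|y|).$$
Consequently $E_W(t,x,P,p)=\rho_W+O(|y|(1+|u|))$, and (10) follows.

Now let $\psi(t,x)\le0$. Put $e=(1,\dots,1)$ and $h=-f_p(t)M(t)e$. Since $\phi_p=\psi_xf_p$, we have $\psi_x(t)h=-e$, and so $\psi_x(t,x)h<0$ if $\epsilon_1$ is small. For small $s>0$ the point $(t,x+sh,p)$ then falls under the first case. Letting $s\to0$ in (10) completes the proof. ∎

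Define
$$N'=\theta(u)+\sum_{\gamma=1}^n|\rho_{L_\gamma}|,\qquad N=N'+|\rho_f| .$$

**LEMMA 4.2.** *The matrix $G_{pp}(t)$ is positive definite. There are $\epsilon,c,C_2>0$ such that, at all points of $R$ with $\psi\le0$ and $|y|\le\epsilon$,*
$$cN\le\Delta G+C_2|y|^2.\tag{12}$$

*Proof.* Put $\sigma=L(p_0)L(p)$ and $\tau=1+p_0\cdot p$. Then $\rho_L=(\sigma-\tau)/L(p_0)$ and
$$\sigma^2-\tau^2=|u|^2+|p_0|^2|p|^2-(p_0\cdot p)^2\ge|u|^2 .$$
Thus $\sigma-\tau\ge|u|^2/(2\sigma)$. As $\sigma=O(1+|u|)$, the remainder $\rho_L$ is at least a positive constant times $\theta(u)$. Averaging the inequalities (10) now gives $c_1>0$ with
$$c_1N'\le\Delta G+C_1|y|(1+|u|).\tag{13}$$

Taking $y=0$ and letting $u\to0$ along rays shows that $G_{pp}(t)[v,v]\ge2c_1|v|^2$ for all $v$. By (4) and Taylor's formula there is therefore $d\in(0,1)$ such that, for $|y|,|u|\le d$,
$$\Delta G\ge\tfrac12c_1|u|^2-O(|y|^2),\qquad N=O(|y|^2+|u|^2).$$
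This proves (12) for $|u|\le d$.

For $|u|>d$ we have $1+|u|\le2d^{-2}\theta(u)$. If $\epsilon$ is small, the last term of (13) is then at most $\frac12c_1\theta(u)$, so that $\frac12c_1N'\le\Delta G$. Moreover, (E) gives $|\rho_f|=O(1+|u|)=O(\theta(u))$. Hence $N=O(N')$, and (12) holds in this case too. ∎

## 5. The increment of the cost.

For an admissible arc put
$$\begin{aligned}S(a)=-\sum_{\gamma=1}^n\lambda_\gamma I_\gamma(a)+\sum_{\alpha=1}^m\Big[&(\mu_\alpha(t^0)-K^\alpha)\psi^\alpha(t^0,x(t^0))\\
&-\mu_\alpha(t^1)\psi^\alpha(t^1,x(t^1))+\int_T\dot\mu_\alpha\psi^\alpha(t,x(t))\,dt\Big].\end{aligned}\tag{14}$$
By (1-2), (1-3) and (2), each term of $S$, taken with its sign, is nonnegative and vanishes at $a_0$.

**LEMMA 5.1.** *There is $C_3>0$ such that every admissible arc with $k(a)$ sufficiently small satisfies*

$$\Delta I_0=\Delta\Phi+\int_T\Delta G\,dt+S(a),\tag{15}$$

$$c\int_TN\,dt+S(a)\le\Delta I_0+C_3k(a)^2.\tag{16}$$

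*Proof.* Along an admissible arc, (3-1) reads
$$G+\dot\mu\cdot\psi=L_0+\sum_{\gamma=1}^n\lambda_\gamma L_\gamma+\frac d{dt}(\mu\cdot\psi-z\cdot x)\quad\text{a.e.}$$
Integration gives $I_0(a)=\Phi(b)+\int_TG\,dt+S(a)$, and hence (15). Since $\Delta\Phi=O(k(a)^2)$ by (4), integrating (12) gives (16). ∎

## 6. Existence and admissibility of a limit variation.

Suppose that there are admissible arcs $a_r$ such that, with $k_r=k(a_r)$,
$$0<k_r\le1/r,\qquad\Delta I_0(a_r)\le k_r^2/r.\tag{17}$$
A subscript $r$ indicates evaluation along $a_r$, and $r$ is always taken large. By (16),
$$\int_TN_r\,dt=O(k_r^2),\qquad S(a_r)=O(k_r^2).\tag{18}$$
Let $A_r=\{t\in T:|u_r(t)|\le\sqrt{k_r}\}$, with characteristic function $\chi_r$, and set
$$\eta_r=y_r/k_r,\qquad\pi_r=\chi_ru_r/k_r,\qquad\beta_r=(b_r-b_0)/k_r .$$
We have
$$\theta(u_r)=|u_r|^2\ \text{ on }A_r,\qquad\theta(u_r)\ge\sqrt{k_r}\,|u_r|\ge k_r\ \text{ on }T\setminus A_r.\tag{19}$$
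Therefore (18) yields
$$\|\pi_r\|_{L^2}=O(1),\qquad\|u_r/k_r-\pi_r\|_{L^1}=O(\sqrt{k_r}),\qquad\operatorname{meas}(T\setminus A_r)=O(k_r).\tag{20}$$
By (18), the remainders $\rho_f,\rho_{L_1},\dots,\rho_{L_n}$ are $O(k_r^2)$ in $L^1$. Together with (20), this gives
$$\big\|\Delta V_r/k_r-V_x(t)\eta_r-V_p(t)\pi_r\big\|_{L^1}\to0\qquad(V=f,L_1,\dots,L_n).\tag{21}$$

**LEMMA 6.1.** *Along a subsequence, $\eta_r\to\eta$ uniformly, $\pi_r\to\pi$ weakly in $L^2$, and $\beta_r\to\beta$. The limit $\delta a:\eta,\pi,\beta$ is an admissible variation and is not null.*

*Proof.* Choose a subsequence on which $\beta_r$ converges and $\pi_r$ converges weakly. By (21) with $V=f$,
$$\eta_r(t)=\eta_r(t^0)+\int_{t^0}^t(f_x\eta_r+f_p\pi_r)\,ds+o(1)$$
uniformly on $T$. We have $|\eta_r|\le1$, and the integrands are bounded in $L^2$, so their indefinite integrals are equicontinuous. By the Arzelà–Ascoli theorem, a further subsequence of $\eta_r$ converges uniformly. Passing to the limit shows that $\eta$ is absolutely continuous with $\dot\eta=f_x\eta+f_p\pi\in L^2$. The definition of $k_r$ gives
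$$\max_T|\eta|+|\beta|=1,$$
so the variation is not null.

By differentiability and (21), the increments along $a_r$ satisfy
$$\Delta X^s/k_r\to X^s_b(b_0)\beta,\qquad\Delta\psi^\alpha/k_r\to\delta\psi^\alpha\ \text{ uniformly},\qquad\Delta I_\gamma/k_r\to\delta I_\gamma\quad(\gamma\ge1).\tag{22}$$
Since each $a_r$ is admissible, (7-1) and (7-2) follow.

Each term of $S(a_r)$ is nonnegative, and hence is $O(k_r^2)$ by (18). It also vanishes at $a_0$. Dividing it by $k_r$ and using (22), we obtain the first three conditions in (7-3), together with
$$\int_T\dot\mu_\alpha\,\delta\psi^\alpha\,dt=0 .$$
This integrand is nonnegative by (2) and (7-2). It therefore vanishes almost everywhere, which is the last condition. ∎

## 7. Proof of Theorem 3.1.

Suppose that a sequence (17) exists, and pass to the subsequence of Lemma 6.1. On $T\setminus A_r$, (12) and (19) give
$$\Delta G_r\ge ck_r-C_2k_r^2\ge0 .$$
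We may thus drop both $S(a_r)$ and the integral over $T\setminus A_r$ from (15). On $A_r$ we have $|y_r|\le k_r$ and $|u_r|\le\sqrt{k_r}$, so that, uniformly on this set,
$$\Delta G_r=\tfrac12\omega(t,y_r,u_r)+o(1)\big(|y_r|^2+|u_r|^2\big).$$
Expanding $\Phi$ as well, and recalling that $\pi_r$ is bounded in $L^2$, we find
$$\frac2r\ge\frac{2\Delta I_0(a_r)}{k_r^2}\ge\Phi_{bb}(b_0)[\beta_r,\beta_r]+\int_T\omega(t,\chi_r\eta_r,\pi_r)\,dt+o(1).\tag{23}$$

By (20), $\chi_r\eta_r\to\eta$ strongly in $L^2$. Hence the integrals containing $G_{xx}$ and $G_{xp}$ converge to the corresponding integrals for $\delta a$. For the remaining term, positivity of $G_{pp}$ gives
$$\int_TG_{pp}[\pi_r,\pi_r]\,dt\ge\int_T\big(2G_{pp}[\pi,\pi_r]-G_{pp}[\pi,\pi]\big)\,dt\longrightarrow\int_TG_{pp}[\pi,\pi]\,dt .$$
Thus (23) implies $J_2(a_0,\delta a)\le0$. Since $\delta a$ is admissible and not null, this contradicts the hypothesis.

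No sequence (17) exists, so there is $c_2>0$ such that $\Delta I_0\ge c_2k(a)^2$ for all admissible arcs with $0<k(a)\le c_2$. By (16) this also holds when $k(a)=0$. Using (16) once more, we obtain for small $k(a)$
$$c\int_T\theta(p-p_0)\,dt\le(1+C_3/c_2)\,\Delta I_0 .$$
The two estimates give (9). The right side of (9) vanishes only for $a=a_0$, and the theorem is proved. ∎

## 8. A remark on the Weierstrass condition.

Omitting (6) enlarges the scope of the theorem, because that term, as printed in [8], forces $\mu$ to be constant. This fact was not used above.

To see it, suppose that $\dot\mu(t)\ne0$ at an interior point of $T$. Every constraint active at $t$ has $\phi^\alpha(t)=0$. For $q=p_0(t)-sM(t)e$ with small $s>0$, these constraints satisfy
$$\phi^\alpha(t,x_0(t),q)=-s+O(s^2),$$
so $(t,x_0(t),q)\in R_0$. At the arguments $(t,x_0(t),p_0(t),q)$, the left side of (5) is $O(s^2)$. The term (6), however, equals $\kappa s\sum_\alpha|\dot\mu_\alpha(t)|+O(s^2)$, so the strengthened inequality fails.

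Assumptions (A)–(E) do allow nonconstant $\mu$. For example, minimize
$$b^2+\int_0^1\big(\tfrac12p^2+x\big)\,dt\qquad\text{subject to}\qquad\dot x=p,\quad x(0)=x(1)=0,\quad-x\le0 .$$
For the zero arc take $\mu=1-t$, $z=t-1$ and $K=1$. Then $G=\frac12p^2$ and $\Phi=b^2$, and (D) holds with $\kappa=1$ because $0<L''\le1$. The other assumptions are immediate, and $J_2=2\beta^2+\int_0^1\pi^2dt$. Theorem 3.1 therefore applies, with $\dot\mu=-1$.
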